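\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\def\thesection{\arabic{section}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\conc}{conc}

\begin{document}

\title{Upper Bounds on the Code Size as a Function of the Information Spectrum of Independent Inputs for Arbitrary Memoryless Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Random coding with independent letters is shown to be nearly optimal, at every blocklength, for every memoryless channel without feedback or cost constraints. If some code has $M\ge3$ codewords and average error probability $\epsilon$, then such a random code attains $\epsilon+\delta$ with $M/(\log M)^{\mathrm{poly}(1/\delta)}$ codewords. No assumption is made on alphabets, moments or stationarity, and a polylogarithmic loss is unavoidable. For stationary channels of finite capacity, i.i.d.\ letters suffice at a cost of $O(\log n)$ nats for fixed $\delta$. The method also gives a normal approximation, optimized over the input distribution, whose remainder at fixed $\epsilon$ is $O(\log(nk))$ uniformly over all stationary memoryless channels with at most $k$ inputs or at most $k$ outputs.
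\end{abstract}

\section{Introduction}

Let $W_1,\dots,W_n$ be Markov kernels with arbitrary input alphabets $\cA_1,\dots,\cA_n$ and arbitrary output alphabets, and write $W_{j,a}=W_j(\cdot|a)$. They define the \emph{memoryless channel} whose response to $x=(x_1,\dots,x_n)$ is $W_x=W_{1,x_1}\times\dots\times W_{n,x_n}$. An $(M,\epsilon)$ code consists of $M$ codewords in $\cA_1\times\dots\times\cA_n$ and disjoint decoding sets, with average error probability at most $\epsilon$. There is no feedback, and no cost constraint couples the letters of a codeword. Logarithms are natural, and input distributions have finite support.

An input distribution $P$, with output distribution $PW$, has the information density
\begin{align}
\imath_P(x;y)=\log\frac{\mathrm dW_x}{\mathrm d(PW)}(y).
\end{align}
Shannon's bound \cite{Shannon57} states that $M$ codewords drawn independently from $P$ have an expected error probability of at most
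\begin{align}\label{eq:shannon}
\PP[\imath_P(X;Y)\le\gamma]+(M-1)e^{-\gamma}
\end{align}
for every $\gamma$, where $X\sim P$ and $Y$ is the response to $X$.

This bound is essentially tight if $P$ ranges over all distributions \cite{VH94}, but then $\imath_P$ has no usable structure. If $P$ is a product, $\imath_P(X;Y)$ is a sum of independent random variables. Product inputs maximize its \emph{mean}, which is the reason for the single-letter formula for capacity. At a fixed error probability, however, the code size is governed by a \emph{quantile}, for which there is no chain rule.

The optimality of independent inputs has therefore been established under additional assumptions. Verd\'u and Han \cite{VH94} prove it for the capacity of nonstationary channels with finite alphabets. Augustin \cite{Augustin66} bounds the code size through the marginals of the code (see also \cite{Ahlswede82,PV14}); under variance bounds, the remainder is of order $\sqrt n$. For a fixed stationary channel with finite alphabets, the second-order term was found in \cite{Strassen62,Hayashi09,PPV10}, and the third-order term was studied in \cite{TT13,AW13,KV15,Moulin17}. The second-order term is also known for arbitrary inputs and finite-dimensional outputs \cite{TT15}.

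The third-order converses in \cite{TT13,KV15} cover the output simplex by a net, and control the approximation error by a reverse Pinsker inequality of Csisz\'ar and Talata \cite{CT06}. Sason and Verd\'u \cite{SV15} sharpened that inequality to
\begin{align}\label{eq:SV}
D(P\|Q)\le\log\left(1+\frac{|P-Q|^2}{2Q_{\min}}\right),
\end{align}
where $|P-Q|$ is the $\ell_1$ distance and $Q_{\min}$ is the least mass of $Q$. Both $Q_{\min}$ and the net tie these converses to small alphabets. The constant in \cite{TT13} grows at least linearly with the number of outputs, and it also depends on the curvature of the mutual information. The older method of counting types costs a multiple of $\log n$ that is linear in the number of inputs.

The bounds in this paper use neither nets nor types. In place of $Q_{\min}$ they rely on another parameter of \cite{SV15},
\begin{align}
\beta_1=\Bigl(\operatorname{ess\,sup}\frac{\mathrm dP}{\mathrm dQ}\Bigr)^{-1}.
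\end{align}
When $P$ and $Q$ are the single-letter output distributions of a subcode and of a code, $\beta_1$ is at least the fraction of codewords retained, whatever the alphabets are.

Section~\ref{sec:main} proves that \eqref{eq:shannon} with a product input is tight for every memoryless channel, up to $\delta$ in the error probability and $\mathrm{poly}(1/\delta)\log\log M$ nats. It also shows that the order $\log\log M$ cannot be improved. Section~\ref{sec:appl} treats i.i.d.\ inputs for stationary channels of finite capacity, and the general formulas for first- and second-order rates. Section~\ref{sec:normal} extends the method to a normal approximation that is uniform over stationary channels of bounded R\'enyi radius of order~2. We know of no earlier bounds of this accuracy that are uniform in the channel.

\section{A New Converse for Memoryless Channels on Arbitrary Alphabets}\label{sec:main}

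This section states and proves the main inequality, and then gives an example which shows that its remainder is needed.

\subsection{Main Result}

\begin{theorem}\label{thm:main}
There is an absolute constant $c$ with the following property. If a memoryless channel admits an $(M,\epsilon)$ code with $M\ge3$, then for every $\delta\in(0,\frac12]$ there is a product distribution $P=P_1\times\dots\times P_n$ such that
\begin{align}\label{eq:main}
\PP\bigl[\imath_P(X;Y)\le\log M-\delta^{-c}\log\log M\bigr]\le\epsilon+\delta .
\end{align}
\end{theorem}

By \eqref{eq:shannon}, a random code of size $\lceil\delta M(\log M)^{-\delta^{-c}}\rceil$ drawn from $P$ then has expected error probability at most $\epsilon+2\delta$. The remainder in \eqref{eq:main} depends neither on the channel nor on $n$.

The proof passes to a subcode on which the log-likelihood ratios of all codewords have nearly the same shape, and perturbs the product of its marginals. The difficulty is a circularity: the ratios refer to the output marginals of the subcode, and these change whenever codewords are removed. Lemma~\ref{lem:select} below resolves it.

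\subsection{Auxiliary Results}

Let $\|Q\|$ be the total mass of a finite measure $Q$, and let $H^2(P,Q)=\int(\sqrt{\mathrm dP}-\sqrt{\mathrm dQ})^2$. For probability measures, $H^2$ is jointly convex and $H^2(P,Q)\le\min\{|P-Q|,D(P\|Q)\}$. The first lemma therefore contains a reverse Pinsker inequality, with $L=\log\frac1{\beta_1}$. Bounds of this kind are well known (see, e.g., \cite{BM98,SV16}).

\begin{lemma}\label{lem:rev}
If $L\ge0$ and $z\le L$, then
\begin{align}\label{eq:pointwise}
\frac{z^2}{2+L}\le e^{-z}-1+z\le(2+L)(1-e^{-z/2})^2 .
\end{align}
Consequently, if $P$ is a probability measure, $Q$ is a finite measure, $P\le e^LQ$, and $Z=\log\frac{\mathrm dP}{\mathrm dQ}$, then
\begin{align}\label{eq:rev}
\frac{\E_P Z^2}{2+L}\le\E_P Z+\|Q\|-1\le(2+L)H^2(P,Q).
\end{align}
\end{lemma}

\begin{proof}
It suffices to take $L=\max\{z,0\}$ in \eqref{eq:pointwise}. For $z\le0$, compare the power series in $-z$. For $z\ge0$, the two inequalities state that $(z-2)e^z+z+2$ and $3e^z-2(2+z)e^{z/2}+1+z$ are nonnegative, and both have nonnegative Taylor coefficients. To get \eqref{eq:rev}, integrate with respect to $P$ and add $Q[\frac{\mathrm dP}{\mathrm dQ}=0]$ to the middle term.
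\end{proof}

In the next lemma, $\av{\cdot}_{\cD}$ denotes the average over a finite set $\cD$.

\begin{lemma}\label{lem:select}
Let $\cC$ be a finite nonempty set, let $R\ge2$ be an integer, and let $A,L\ge1$ and $\gamma_0\in\mathbb R$. Call $\cD\subseteq\cC$ admissible if $|\cD|\ge R^{-6}|\cC|$. Suppose that each admissible $\cD$ carries functions $\mu_\cD\colon\cD\to[-R,R]$ and $\sigma_\cD\colon\cD\to[0,R)$, and put $\bar\mu_\cD=\av{\mu_\cD}_\cD$ and $\bar\sigma_\cD=\av{\sigma_\cD^2}_\cD^{1/2}$. Assume that, for all admissible $\cD'\subseteq\cD$,
\begin{align}
\av{(\sigma_\cD-\sigma_{\cD'})^2}_{\cD'}&\le L\bigl(\av{\mu_\cD-\mu_{\cD'}}_{\cD'}+L\bigr),\label{eq:stab}\\
\bar\mu_\cD&\ge\gamma_0-A\bar\sigma_\cD.\label{eq:floor}
\end{align}
Then some admissible $\cD$ satisfies
\begin{align}\label{eq:alt}
\bar\mu_\cD\ge\gamma_0+A\bar\sigma_\cD\qquad\text{or}\qquad\bar\sigma_\cD-\av{\sigma_\cD}_\cD\le256AL .
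\end{align}
\end{lemma}

\begin{proof}
Put $b=AL$, and suppose that \eqref{eq:alt} fails for every admissible set. Fix $\cD$ with $|\cD|\ge R^{-3}|\cC|$. Then $\bar\sigma=\bar\sigma_\cD>256b$. Partition $\cD$ into cells according to $\theta=\lfloor\sigma_\cD\rfloor$, and let $w_\theta$ be their relative sizes. Retain the cells with $w_\theta\ge R^{-3}$. These are admissible, and the others have total weight at most $R^{-2}$. Below, a subscript $\theta$ refers to a cell, and sums run over the retained cells.

Let $\Delta_\theta^2=\av{(\sigma_\cD-\sigma_\theta)^2}_\theta$, $\Delta^2=\sum w_\theta\Delta_\theta^2$ and $r_\theta^2=\av{\sigma_\cD^2}_\theta$, so that $|\bar\sigma_\theta-r_\theta|\le\Delta_\theta$. By \eqref{eq:stab} and \eqref{eq:floor},
\begin{align}
\Delta^2&\le L\sum w_\theta\bigl(\av{\mu_\cD}_\theta-\gamma_0+Ar_\theta+A\Delta_\theta+L\bigr)\\
&\le L(1+2A\bar\sigma+A\Delta+L),\label{eq:Delta}
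\end{align}
where \eqref{eq:Delta} uses $\sum w_\theta(\av{\mu_\cD}_\theta-\bar\mu_\cD)\le2/R$ and $\bar\mu_\cD-\gamma_0<A\bar\sigma$. Hence $\Delta^2\le4b\bar\sigma+5b^2\le9b\bar\sigma$, and $1+\Delta\le4\sqrt{b\bar\sigma}\le\bar\sigma/4$.

The variance $v_\theta$ of $\sigma_\theta$ on its cell is at most $(1+\Delta_\theta)^2$. The discarded cells contribute at most $1$ to each of $\av{\sigma_\cD}_\cD$ and $\bar\sigma^2$. The triangle inequality thus gives
\begin{align}\label{eq:three}
\sum w_\theta v_\theta\le16b\bar\sigma,\qquad
\Bigl(\sum w_\theta\bar\sigma_\theta^2\Bigr)^{1/2}\ge\tfrac34\bar\sigma,\qquad
\sum w_\theta\bar\sigma_\theta\ge\av{\sigma_\cD}_\cD-\tfrac14\bar\sigma .
\end{align}
Take $\cD=\cC$. The first two inequalities yield a cell with $v_\theta\le\bar\sigma_\theta^2/9$, and hence with $\av{\sigma_\theta}_\theta\ge\bar\sigma_\theta/2$. Now take this cell as $\cD$. The first and third inequalities yield a cell of it with $v_\theta\le64b\bar\sigma_\theta$. On that cell $\bar\sigma_\theta-\av{\sigma_\theta}_\theta\le v_\theta/\bar\sigma_\theta\le64b$, a contradiction.
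\end{proof}

The third lemma is the counting argument of Wolfowitz \cite{Wolfowitz57}. Codewords are always counted with multiplicity.

\begin{lemma}\label{lem:count}
Let $\cD$ be a set of codewords, each with conditional error probability at most $\epsilon+\delta$, and let the finite measure $Q$ dominate $W_x$ for $x\in\cD$. Then all but at most $e^u\|Q\|/\delta$ of these codewords satisfy $W_x[\log\frac{\mathrm dW_x}{\mathrm dQ}\le u]\le\epsilon+2\delta$.
\end{lemma}

\begin{proof}
The decoding set of an exceptional codeword has $Q$-measure at least $\delta e^{-u}$.
\end{proof}

We also use three classical facts on sums of independent random variables. Throughout, $G$ is standard normal, and $\mathrm{CP}(\Pi)$ is the compound Poisson law with finite intensity measure $\Pi$.
\begin{itemize}
\item[(F1)] (Kolmogorov--Rogozin \cite{Rogozin61}.) With $\conc(Z;t)=\sup_u\PP[u\le Z\le u+t]$,
\[
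\conc\Bigl(\sum_jZ_j;t\Bigr)=O\Bigl(\Bigl(\sum_j\bigl(1-\conc(Z_j;t)\bigr)\Bigr)^{-1/2}\Bigr).
\]
\item[(F2)] (Mean central limit theorem \cite{Goldstein10}.) If the $Z_j$ have mean zero, $|Z_j|\le t$, and total variance $\sigma^2$, there is a coupling with $\E|\sum_jZ_j-\sigma G|\le t$.
\item[(F3)] (Le Cam \cite{LeCam60}.) If the law of $Z_j$ is $\Pi_j$ plus an atom of mass $1-\|\Pi_j\|$ at zero, then the law of $\sum_jZ_j$ and $\mathrm{CP}(\sum_j\Pi_j)$ differ on any event by at most $\sum_j\|\Pi_j\|^2$.
\end{itemize}
Finally, if the distribution functions of $\Pi_0$ and $\Pi_1$ differ by at most $\eta$, then those of $\mathrm{CP}(\Pi_0)$ and $\mathrm{CP}(\Pi_1)$ differ by at most $2\eta$. Indeed, along the segment $\Pi_t$ that joins them,
\begin{align}\label{eq:CP}
\tfrac{\mathrm d}{\mathrm dt}\mathrm{CP}(\Pi_t)=\mathrm{CP}(\Pi_t)*(\Pi_1-\Pi_0)-(\|\Pi_1\|-\|\Pi_0\|)\,\mathrm{CP}(\Pi_t).
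\end{align}

\subsection{Proof of Theorem~\ref{thm:main}}

The use of the marginals of a code as a reference goes back to \cite{Augustin66}, and its combination with the choice of a subcode to \cite{Ahlswede82}. The splitting into a Gaussian part and rare jumps in Steps 2 and 3 follows the idea of Kolmogorov's uniform limit theorems \cite{Kolmogorov56}.

In this proof, $O(\cdot)$ hides only absolute constants. It suffices to prove \eqref{eq:main} with $\epsilon+O(\delta)$ on the right side, for all $\delta$ below an absolute constant, since $\delta$ can then be replaced by a fixed power of itself. In particular, each quantity $\epsilon+O(\delta)$ that occurs below may be assumed to be less than $1$. Set
\begin{align}
N=\delta^{-1}\log M,\quad B=\delta^{-4},\quad p_0=\delta^7,\quad h=B/p_0,\quad m=\delta^{-24}\log N,\quad R=\lceil N^4\rceil .
\end{align}
The letter $K$ denotes a nonnegative function of $(\delta,N)$ bounded by $\delta^{-O(1)}\log N$, which may change from line to line. Note that $N\ge1/\delta$ and $K\le\delta^{-O(1)}\log\log M$.

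\medskip
\emph{Step 1: Reference measures.}
By Markov's inequality, the set $\cC_0$ of codewords with conditional error probability at most $\epsilon+\delta$ has size at least $\delta M$. Let $\kappa_j$ be the maximum of $H^2(W_{j,a},W_{j,a'})$ over the letters $a,a'$ that $\cC_0$ uses in position $j$. If each $P_j$ is equiprobable on a maximizing pair, the triangle inequality for $H$ gives $\E e^{-\imath_P/2}\le\prod_j(1-\kappa_j/8)$. If $\sum_j\kappa_j>N$, then $\PP[\imath_P\le\log M]\le\sqrt M e^{-N/8}\le\delta$, and we are done. Assume therefore that
\begin{align}\label{eq:kappa}
\textstyle\sum_j\kappa_j\le N .
\end{align}

For $\cD\subseteq\cC_0$, let $P_j^\cD$ be the empirical distribution of the $j$th letter, let $Q_j^\cD=P_j^\cD W_j$, and let $Q_j^0=Q_j^{\cC_0}$. Call $\cD$ \emph{large} if $|\cD|\ge e^{-m/2}M$. For large $\cD$ and $a$ in the support of $P_j^\cD$,
\begin{align}\label{eq:dom}
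W_{j,a}\le e^{\delta N}Q_j^0,\qquad W_{j,a}\le e^{\delta N}Q_j^\cD,\qquad Q_j^\cD\le e^mQ_j^0 .
\end{align}
Let $\tilde Q_j^\cD=\max\{Q_j^\cD,e^{-m}Q_j^0\}$, where the maximum is taken between densities. With $Y_j\sim W_{j,a}$, define
\begin{align}
Z_{j,a}=\log\frac{\mathrm dW_{j,a}}{\mathrm dQ_j^0}(Y_j),\qquad
Z_{j,a}^\cD=\log\frac{\mathrm dW_{j,a}}{\mathrm d\tilde Q_j^\cD}(Y_j).
\end{align}
Then $|Z_{j,a}^\cD-Z_{j,a}|\le m$.

By convexity, $H^2\le\kappa_j$ for any two of $W_{j,a}$, $Q_j^0$, $Q_j^\cD$. In particular $Q_j^0[\mathrm dQ_j^\cD/\mathrm dQ_j^0\le\frac14]\le4\kappa_j$, so that
\begin{align}\label{eq:mass}
1\le\|\tilde Q_j^\cD\|\le1+4e^{-m}\kappa_j,\qquad\textstyle\prod_j\|\tilde Q_j^\cD\|\le2 .
\end{align}
The density of $\tilde Q_j^\cD$ lies between those of $Q_j^\cD$ and $Q_j^0$, whence $H^2(W_{j,a},\tilde Q_j^\cD)\le2\kappa_j$. By \eqref{eq:rev} with $L=\delta N$,
\begin{align}\label{eq:mom}
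|\E Z|\le N^2\kappa_j,\qquad\E Z^2\le N^2\kappa_j\qquad\text{for }Z\in\{Z_{j,a},Z_{j,a}^\cD\}.
\end{align}

\medskip
\emph{Step 2: A subcode with common jumps.}
Fix a median of each $Z_{j,a}$. Let $\cE_{j,a}(s)$ be the event that $Z_{j,a}$ differs from it by more than $s$, and let $p_{j,a}(s)$ be its probability. Then
\begin{align}\label{eq:p}
p_{j,a}(s)\le2\,\PP[|Z_{j,a}|>s/2]\le8N^2\kappa_j/s^2 .
\end{align}
The \emph{scale} of $x\in\cC_0$ is the least $s\in\{8m,16m,32m,\dots\}$ such that $\sum_jp_{j,x_j}(s)\le B$. By \eqref{eq:kappa} and \eqref{eq:p}, it takes $O(\log N)$ values. From now on, an omitted argument $s$ is the scale.

The set $\cH=\{j:p_{j,x_j}>p_0\}$ has at most $h$ elements. By \eqref{eq:kappa} and \eqref{eq:p}, it is contained in $\{j:\kappa_j>p_0/N^2\}$, which has at most $N^{10}$ elements and does not depend on $x$.

Let $[z]$ be the integer in $[-N^3,N^3]$ nearest to $z$. For $j\notin\cH$ and $a=x_j$, put
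\begin{align}
\mu_{j,a}=\E[Z_{j,a}\,|\,\cE_{j,a}^c],\qquad U_{j,a}=[Z_{j,a}-\mu_{j,a}],\qquad\Pi_{j,a}=\PP[\cE_{j,a},\,U_{j,a}\in\cdot\,].
\end{align}
The measure $\Pi_x=\sum_{j\notin\cH}\Pi_{j,x_j}$ has mass at most $B$. Classify the codewords by the following data:
\begin{itemize}
\item the scale $s$ and the set $\cH$;
\item for each $j\in\cH$, the distribution function of $[Z_{j,x_j}]$, rounded down to multiples of $\delta/h$;
\item the distribution function of $\Pi_x$, rounded down to multiples of $\delta$.
\end{itemize}
A rounded distribution function is determined by the locations of its steps. The logarithm of the number of classes is therefore $O((h^2/\delta+B/\delta)\log N)=O(\delta m)$, and some class $\cC_1$ has $|\cC_1|\ge e^{-m/4}M$.

Let $s$ and $\cH$ be those of $\cC_1$, and fix $x^*\in\cC_1$. Let $J$ be the sum of independent copies of $[Z_{j,x_j^*}]$, $j\in\cH$, and of an independent $\mathrm{CP}(\Pi_{x^*})$ variable. We take $J$ independent of $G$.

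Let $\cD\subseteq\cC_1$ be large. For $j\notin\cH$ and $a$ in the support of $P_j^\cD$, define
\begin{align}
\mu_{j,a}^\cD&=\E[Z_{j,a}^\cD\,|\,\cE_{j,a}^c],&
v_{j,a}^\cD&=\E\bigl[(Z_{j,a}^\cD-\mu_{j,a}^\cD)^2\,1_{\cE_{j,a}^c}\bigr],\\
\mu_\cD(x)&=\textstyle\sum_{j\notin\cH}\mu_{j,x_j}^\cD,&
\sigma_\cD^2(x)&=\textstyle\sum_{j\notin\cH}v_{j,x_j}^\cD .
\end{align}
On $\cE_{j,a}^c$ we have $|Z_{j,a}^\cD-\mu_{j,a}^\cD|\le2s+2m\le3s$. From \eqref{eq:mom}, \eqref{eq:p} and the Cauchy--Schwarz inequality,
\begin{align}\label{eq:range}
|\mu_{j,a}|,\ |\mu_{j,a}^\cD|\le4N^2\kappa_j,\qquad v_{j,a}^\cD\le\min\{N^2\kappa_j,9s^2\}.
\end{align}
In particular, $|\mu_\cD|<R$ and $\sigma_\cD<R$.

\medskip
\emph{Step 3: The law of the log-likelihood ratio.}
Let $\cD\subseteq\cC_1$ be large, and let $P$ be a product distribution with $P_j\ll P_j^\cD$. Put
\[
\Pi_P=\sum_{j\notin\cH}\sum_aP_j(a)\Pi_{j,a},\qquad\sigma_P^2=\sum_{j\notin\cH}\sum_aP_j(a)v_{j,a}^\cD .
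\]
Assume that the distribution functions of $\Pi_P$ and $\Pi_{x^*}$ differ by $O(\delta)$. Let $X\sim P$, $S=\sum_jZ_{j,X_j}^\cD$, $T=S-\mu_\cD(X)$ and $T'=J+\sigma_PG$. We claim that, for all $u$,
\begin{align}\label{eq:compare}
\PP[T\le u-s/\delta-K]\le\PP[T'\le u]+O(\delta),
\end{align}
and that the same holds with $T$ and $T'$ interchanged.

For $j\notin\cH$, let $I_j$ be the indicator of $\cE_{j,X_j}$. Then $\E I_j\le p_0$ and $\sum\E I_j\le2B$. Outside an event of probability $O(\delta)$, we have $\sum I_j\le B/\delta$ and, by \eqref{eq:mom}, $|Z_{j,X_j}|\le N^2$ for all $j$. In that case each rounding changes its argument by at most $1$, and $T$ is within $(2m+1)(h+B/\delta)=K$ of
\begin{align}\label{eq:split}
\sum_{j\in\cH}[Z_{j,X_j}]+\sum_{j\notin\cH}I_jU_{j,X_j}+\sum_{j\notin\cH}(1-I_j)\bigl(Z_{j,X_j}^\cD-\mu_{j,X_j}^\cD\bigr).
\end{align}

Condition on the $I_j$ and on the terms of the first two sums. The terms of the third sum are then independent, have mean zero, and are bounded by $3s$. Their total variance is $\sigma_I^2=\sum(1-I_j)u_j$, with constants $u_j\le9s^2$. Since $\E\sigma_I^2=\sigma_P^2$ and $\Var(\sigma_I^2)\le9s^2\sigma_P^2$, we have $\E|\sigma_I-\sigma_P|\le3s$.

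Applying (F2) conditionally, we couple the third sum to $\sigma_PG$, with $G$ independent of the first two sums and with mean absolute difference at most $6s$. The difference exceeds $s/\delta$ with probability at most $6\delta$. By (F3), \eqref{eq:CP} and the definition of $\cC_1$, the distribution function of the total of the first two sums is within $O(\delta)$ of that of $J$. This proves the claim.

\medskip
\emph{Step 4: A bound for every large subcode.}
Let $\cD\subseteq\cC_1$ be large, and let $S_x=\sum_jZ_{j,x_j}^\cD$. By Lemma~\ref{lem:count} and \eqref{eq:mass}, all but $2Me^{-m}/\delta\le R^{-3}|\cD|$ of the codewords $x\in\cD$ satisfy
\begin{align}\label{eq:good}
\PP[S_x\le\log M-m]\le\epsilon+2\delta .
\end{align}
Call these codewords \emph{good}.

Suppose that $s>8m$. Then $\sum_jp_{j,x_j}(s/2)>B$. If $Z_{j,a}^\cD$ lies in a given interval of length $s/4$, then $Z_{j,a}$ lies in a given interval of length $s/2$. The latter has probability at most $1-p_{j,a}(s/2)$ if it contains the median, and at most $\frac12$ otherwise. By (F1), $\conc(S_x;s/4)=O(B^{-1/2})=O(\delta^2)$. The threshold in \eqref{eq:good} can thus be raised by $3s/\delta$ at a cost of $O(\delta)$. If instead $s=8m$, then $3s/\delta=K$. In both cases,
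\[
\PP[S_x\le\log M+3s/\delta-K]\le\epsilon+O(\delta).
\]
Step 3, applied to the point mass at a good $x$, now gives
\begin{align}\label{eq:gamma}
\PP[\mu_\cD(x)+J+\sigma_\cD(x)G\le\gamma]\le\epsilon',\qquad\gamma=\log M+2s/\delta-K,\quad\epsilon'=\epsilon+O(\delta),
\end{align}
where $\gamma$ and $\epsilon'$ depend neither on $\cD$ nor on $x$.

For $t\in[0,R]$, let $q(t)=\sup\{u:\PP[J+tG\le u]\le\epsilon'+\delta\}$. Since $\PP[|G|>1/\delta]\le\delta$, \eqref{eq:gamma} implies
\[
\mu_\cD(x)+\delta^{-1}|\sigma_\cD(x)-t|\ge\gamma-q(t)
\]
for good $x$. The left side varies by at most $R^2$ on $\cD$, so averaging yields
\begin{align}\label{eq:star}
\bar\mu_\cD+\delta^{-1}\av{|\sigma_\cD-t|}_\cD\ge\gamma-q(t)-1 .
\end{align}

\medskip
\emph{Step 5: Choice of the subcode.}
We apply Lemma~\ref{lem:select} to $\cC_1$, all of whose admissible subsets are large. By \eqref{eq:star} with $t=0$, condition \eqref{eq:floor} holds with $A=1/\delta$ and $\gamma_0=\gamma-q(0)-1$.

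To verify \eqref{eq:stab}, let $\cD'\subseteq\cD$ be admissible, and note that
\[
\lambda_j=Z_{j,a}^\cD-Z_{j,a}^{\cD'}=\log\frac{\mathrm d\tilde Q_j^{\cD'}}{\mathrm d\tilde Q_j^\cD}(Y_j)
\]
is a function of $Y_j$ alone, with $|\lambda_j|\le2m$. Conditioning on $\cE_{j,a}^c$ changes its mean by at most $4mp_{j,a}$. Together with the triangle inequality in $L^2$, this gives, for $x\in\cD'$,
\begin{align}
(\sigma_\cD(x)-\sigma_{\cD'}(x))^2\le\sum_{j\notin\cH}\E\lambda_j^2,\qquad
\sum_{j\notin\cH}\E\lambda_j\le\mu_\cD(x)-\mu_{\cD'}(x)+4mB .
\end{align}
After averaging over $x\in\cD'$, the law of $Y_j$ is $Q_j^{\cD'}\le\tilde Q_j^{\cD'}$, under which $\E e^{-\lambda_j}\le\|\tilde Q_j^\cD\|$. By \eqref{eq:pointwise} and \eqref{eq:mass},
\begin{align}
\av{(\sigma_\cD-\sigma_{\cD'})^2}_{\cD'}\le(2+2m)\bigl(\av{\mu_\cD-\mu_{\cD'}}_{\cD'}+4mB+1\bigr).
\end{align}
Thus \eqref{eq:stab} holds with $L=5mB$.

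Let $\cD$ be given by Lemma~\ref{lem:select}, and drop the subscripts of $\bar\mu_\cD$ and $\bar\sigma_\cD$. We claim that
\begin{align}\label{eq:model}
\PP[\bar\mu+J+\bar\sigma G\le\gamma-K]\le\epsilon'+2\delta .
\end{align}
Under the first alternative in \eqref{eq:alt}, the left side with $K=2$ is at most $\PP[J<q(0)]+\PP[|G|>1/\delta]\le\epsilon'+2\delta$.

Under the second alternative, $\av{(\sigma_\cD-\bar\sigma)^2}_\cD=2\bar\sigma(\bar\sigma-\av{\sigma_\cD}_\cD)\le K\bar\sigma$, and hence $\av{|\sigma_\cD-\bar\sigma|}_\cD\le\delta^2\bar\sigma+K$. By \eqref{eq:star} with $t=\bar\sigma$, we get $\bar\mu\ge\gamma-q(\bar\sigma)-\delta\bar\sigma-K$. The left side of \eqref{eq:model} is then at most $\PP[J+\bar\sigma G<q(\bar\sigma)+\delta\bar\sigma]$. This is at most $\epsilon'+2\delta$, because the density of $G$ is less than $1$.

\medskip
\emph{Step 6: The product distribution.}
Let $P=\prod_jP_j^\cD$. Then $\Pi_P=\av{\Pi_x}_\cD$, $\sigma_P=\bar\sigma$ and $\E_P\mu_\cD(X)=\bar\mu$. It remains to remove the downward fluctuations of $\mu_\cD(X)$, which we do by an exponential tilt.

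For $j\notin\cH$, let $t_j$ be the largest number with $P_j\{a:\mu_{j,a}^\cD\ge t_j\}\ge N^{-4}$. Put $f_j(a)=\min\{\mu_{j,a}^\cD,t_j\}$. By \eqref{eq:range}, these truncations lower the total mean by at most $8N^3\cdot N^{-4}\le1$. Therefore
\[
F(x)=\sum_{j\notin\cH}\bigl(f_j(x_j)-\E_{P_j}f_j\bigr)\le\mu_\cD(x)-\bar\mu+1 .
\]
Let $\Lambda(\alpha)=\log\E_Pe^{\alpha F}\ge0$, and let $\alpha$ be the largest number in $(0,1]$ with $\Lambda(\alpha)\le\log\frac1\delta$. The distribution $P'=e^{\alpha F-\Lambda(\alpha)}P$ is a product. Since $\alpha=1$ or $\Lambda(\alpha)=\log\frac1\delta$,
\begin{align}\label{eq:tilt}
P'\bigl[\mu_\cD(X)\le\bar\mu-1-\log\tfrac1\delta\bigr]\le\delta^\alpha e^{-\Lambda(\alpha)}\le\delta .
\end{align}

The tilt changes little else. We have $\eta^2:=\sum_jH^2(P_j,P_j')\le D(P\|P')=\Lambda(\alpha)\le1/\delta$, and $P_j'\le N^4P_j$ by the choice of $t_j$. Hence
\begin{align}
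D(P'\|P)&\le(2+4\log N)\eta^2\le K,\label{eq:t1}\\
|\sigma_{P'}-\bar\sigma|&\le3s\eta\le3s/\sqrt\delta,\label{eq:t2}\\
\sum_{j\notin\cH}\sum_a|P_j'(a)-P_j(a)|\,p_{j,a}&\le2\eta\sqrt{p_0B}+\eta^2p_0\le3\delta.\label{eq:t3}
\end{align}
Here \eqref{eq:t1} follows from \eqref{eq:rev}, and \eqref{eq:t2} from \eqref{eq:range} and the triangle inequality. For \eqref{eq:t3}, use $|u'-u|\le2\sqrt u\,|\sqrt{u'}-\sqrt u|+(\sqrt{u'}-\sqrt u)^2$ and the Cauchy--Schwarz inequality.

By \eqref{eq:t3}, Step 3 applies to $P'$. By \eqref{eq:t2}, $|(\sigma_{P'}-\bar\sigma)G|>s/\delta$ with probability at most $9\delta$. Combining these facts with \eqref{eq:model} and \eqref{eq:tilt}, we obtain, under $P'$,
\begin{align}
\PP[S\le\gamma-2s/\delta-K]\le\epsilon+O(\delta),
\end{align}
and $\gamma-2s/\delta=\log M-K$ by \eqref{eq:gamma}. Finally, $\tilde Q_j^\cD\ge Q_j^\cD$ gives
\[
\imath_{P'}(X;Y)\ge S-\log\frac{\mathrm d(P'W)}{\mathrm d(PW)}(Y).
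\]
By data processing, the positive part of the last logarithm has mean at most $D(P'\|P)+1\le K$. It therefore exceeds $K/\delta$ with probability at most $\delta$. Thus $\PP[\imath_{P'}\le\log M-K]\le\epsilon+O(\delta)$, which proves Theorem~\ref{thm:main}.\hfill$\square$

\begin{remark}
Theorem~\ref{thm:main} does not extend to codes with feedback, which gain a multiple of $\sqrt n$ nats on some discrete memoryless channels \cite{WSA20}. Additive cost constraints are not covered, since a product distribution need not respect them. Constraints on individual letters are covered by the choice of $\cA_j$.
\end{remark}

\subsection{Tightness of the Remainder}

Dependent inputs can gain a multiple of $\delta^{-1}\log\log M$ nats, already with two channel uses.

\begin{theorem}\label{thm:tight}
Let $\rho\ge1$ be an integer, $\epsilon=\frac12-\frac1{4\rho}$ and $\delta=\frac1{32\rho}$. For arbitrarily large $M$, there is a memoryless channel with $n=2$ and finite alphabets which admits an $(M,\epsilon)$ code, while every product distribution $P$ satisfies
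\begin{align}
\PP\Bigl[\imath_P(X;Y)\le\log M-\frac{\log\log M}{160\,\delta}\Bigr]>\epsilon+\delta .
\end{align}
\end{theorem}

\begin{proof}
Let $\ell$ be a large integer, $d=\lceil3\rho\log_2\ell\rceil$ and $b=4\rho\ell d$. For $\theta\in\{1,\dots,\ell\}^\rho$, let $\mathcal S_\theta$ consist of the $2\rho$ integers $d((4i-2)\ell\pm\theta_i)$, $1\le i\le\rho$. An input letter is a pair $(\theta,u)$ with $u\in\{0,1\}^b$. Kernel $j$ draws $T_j$ uniformly from $\mathcal S_\theta$. The first kernel outputs $\theta$ and the first $T_1$ bits of $u$. The second outputs $\theta$ and the last $b-T_2$ bits of $u$.

Suppose that the labels $\theta,\theta'$ of the two inputs agree in $g$ coordinates. Then $\PP[T_1=T_2]=g/(2\rho^2)$, and $\PP[T_1>T_2]=\PP[T_1<T_2]$ by symmetry. Hence
\begin{align}\label{eq:agree}
\PP[T_1>T_2]\le\tfrac12,\qquad\PP[T_1\ge T_2]=\tfrac12+\frac g{4\rho^2}.
\end{align}
The code that sends the same letter twice is decoded correctly when $T_1\ge T_2$. It is therefore an $(M,\epsilon)$ code with $M=\ell^\rho2^b$.

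Now let $P$ be a product, let $\pi,\pi'$ be the laws of the two labels, and put $\omega=-\log(\pi(\theta)\pi'(\theta'))$. All terms $o(1)$ below refer to $\ell\to\infty$ and are uniform in $P$. Let $Q$ be the output distribution induced by the same labels and by independent uniform bits. Since $\PP[Q(Y)>e^tPW(Y)]\le e^{-t}$, and since there are $\ell^{2\rho}$ pairs of labels, with probability $1-o(1)$ we have
\[
\imath_P\le\omega+(b+T_1-T_2)\log2+0.05\rho\log\ell\qquad\text{and}\qquad\omega\le3\rho\log\ell\le d\log2 .
\]
On this event, $\imath_P>\log M-\frac\rho4\log\ell$ requires either that $T_1>T_2$, or that $T_1=T_2$ and $\omega>0.7\rho\log\ell$.

Each label agrees in at least $3\rho/4$ coordinates with at most $2^\rho\ell^{\rho/4}$ labels. Consequently,
\[
\PP\bigl[g\ge\tfrac{3\rho}4,\ \omega>0.7\rho\log\ell\bigr]
\le\ell^{-0.35\rho}\sum_{g\ge3\rho/4}\sqrt{\pi(\theta)\pi'(\theta')}\le2^\rho\ell^{-0.1\rho}=o(1).
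\]
By \eqref{eq:agree},
\[
\PP\bigl[\imath_P>\log M-\tfrac\rho4\log\ell\bigr]\le\tfrac12+\tfrac3{16\rho}+o(1)=1-\epsilon-2\delta+o(1).
\]
The result follows, since $\log\log M=(1+o(1))\log\ell$ and $\frac1{160\delta}=\frac\rho5$.
\end{proof}

\begin{remark}
For each small fixed $\delta$, the worst-case remainder thus has the exact order $\log\log M$. Its coefficient lies between a multiple of $\delta^{-1}$ and $\delta^{-c}$. The exponent $c$ given by our proof is large, and we have not determined the best one.
\end{remark}

\section{Applications of Theorem~\ref{thm:main}}\label{sec:appl}

\subsection{Stationary Channels of Finite Capacity}

Suppose that $W_j=W$ for all $j$. Let $M^*(n,\epsilon)$ be the largest size of a code with error probability at most $\epsilon$. For a single-letter distribution $P$, let $I(P)$ be the mutual information, and let $C=\sup_PI(P)$. With $(X_j,Y_j)$ i.i.d.\ and $X_j\sim P$, define the single-letter quantity
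\begin{align}
\Gamma_n(\epsilon)=\sup_P\,\sup\Bigl\{u:\PP\Bigl[\sum_{j=1}^n\imath_P(X_j;Y_j)\le u\Bigr]\le\epsilon\Bigr\}.
\end{align}

\begin{theorem}\label{thm:iid}
There is an absolute constant $c$ such that, for every stationary memoryless channel with $C<\infty$, every $n\ge2$, and $0<\delta<\min\{\epsilon,1-\epsilon\}$,
\begin{align}\label{eq:iid}
\Gamma_n(\epsilon-\delta)-\log\tfrac1\delta\le\log M^*(n,\epsilon)\le\Gamma_n(\epsilon+\delta)+\delta^{-c}(C+\log n).
\end{align}
\end{theorem}

\begin{proof}
The lower bound is \eqref{eq:shannon}. For the upper bound, it again suffices to obtain $\epsilon+O(\delta)$ for small $\delta$. Since $\Gamma_n\ge0$, we may consider a code with $M\ge3$. Repeat the proof of Theorem~\ref{thm:main} with three changes.
\begin{itemize}
\item Take $N=n\delta^{-1}\log M$ and $\kappa_j=2$, so that \eqref{eq:kappa} holds.
\item Let every $Q_j^0$ be the output of the empirical distribution of all letters of $\cC_0$, pooled over all positions. Then the laws of $Z_{j,a}$ and the measures $\Pi_{j,a}$ do not depend on $j$.
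\item For $\cD\subseteq\cC_1$ and $j\notin\cH$, let $P_j^\cD$ be the empirical distribution of the letters of $\cD$, pooled over the positions outside $\cH$.
\end{itemize}
Pooling costs a factor of at most $n$ in the density ratios. Thus \eqref{eq:dom} remains valid, because $nM\le e^{\delta N}$ and $n\le e^{m/2}$. Whenever Steps 5 and 6 identify an average over a subcode with an expectation under its marginals, the quantity is a sum over $j\notin\cH$ of one and the same function of $x_j$. These identities therefore remain valid too. The resulting $P'$ has a common marginal $P$ outside $\cH$. (If $\cH$ contains every position, take any $P$.)

Now replace the marginals in $\cH$ by $P$. The positive part of the removed information density has mean at most $hC+1$, so it exceeds $(hC+1)/\delta$ with probability at most $\delta$. The inserted one is below $\log\delta$ with probability at most $\delta$. Finally, Fano's inequality gives $\log M\le(nC+\log2)/\delta$, so $\log N=O(C+\log n+\log\frac1\delta)$.
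\end{proof}

Theorem~\ref{thm:iid} requires neither a finite information variance, nor a capacity-achieving input, nor the strong converse.

\subsection{The General Formulas for First- and Second-Order Rates}

\begin{corollary}\label{cor:general}
Consider any sequence of memoryless channels admitting $(M_i,\epsilon_i)$ codes with $M_i\ge3$, and let $t_i/\log\log M_i\to\infty$. Then there are product distributions $P^{(i)}$ such that
\begin{align}
\PP[\imath_{P^{(i)}}(X;Y)\le\log M_i-t_i]\le\epsilon_i+o(1).
\end{align}
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with $\delta=(\log\log M_i/t_i)^{1/c}$.
\end{proof}

The formula of Verd\'u and Han for the $\epsilon$-capacity \cite{VH94}, and that of Hayashi for the second-order rate at a finite first-order rate \cite{Hayashi09}, involve a supremum over all sequences of input distributions. At any finite rate, $\log\log M=O(\log n)$. By Corollary~\ref{cor:general}, both suprema may be restricted to independent inputs for every memoryless channel without cost constraints, including nonstationary channels on arbitrary alphabets.

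\section{Extension to a Uniform Normal Approximation}\label{sec:normal}

If the R\'enyi radius of order $2$ is finite, the jumps in Step 2 are no longer needed and the slack $\delta$ can be removed. Let $\Phi$ be the standard normal distribution function, and recall that $D_2(P\|Q)=\log\E_P[\frac{\mathrm dP}{\mathrm dQ}]$. For a stationary channel, write $W_a=W(\cdot|a)$ and
\begin{align}
V(P)=\sum_aP(a)\Var[\imath_P(a;Y)\,|\,X=a].
\end{align}

\begin{theorem}\label{thm:normal}
For every $\epsilon\in(0,1)$ there is a constant $c_\epsilon$, depending only on $\epsilon$, with the following property. Suppose that a stationary memoryless channel satisfies
\begin{align}\label{eq:radius}
\sup_aD_2(W_a\|Q^\circ)\le\log k
\end{align}
for some probability measure $Q^\circ$ and some $k\ge1$. Then, for every $n\ge2$,
\begin{align}\label{eq:normal}
\Bigl|\log M^*(n,\epsilon)-\sup_P\bigl\{nI(P)+\sqrt{nV(P)}\,\Phi^{-1}(\epsilon)\bigr\}\Bigr|\le c_\epsilon\log(nk).
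\end{align}
Condition \eqref{eq:radius} holds whenever the input or the output alphabet has at most $k$ elements.
\end{theorem}

\begin{proof}
For the last assertion, let $Q^\circ$ be the average of the $W_a$ or the equiprobable distribution, respectively. In the rest of the proof, constants may depend on $\epsilon$. Put $z=\Phi^{-1}(\epsilon)$, $\tau=\log(2nk)$ and $\delta=\min\{\epsilon,1-\epsilon\}/(4n)$.

Given $P$, let $\tilde Q=PW+Q^\circ/n$. Let $Z_a=\log\frac{\mathrm dW_a}{\mathrm d\tilde Q}(Y)$ with $Y\sim W_a$, and denote its mean and variance by $\mu_a$ and $v_a$. Since $\E e^{Z_a}\le nk$ and $\E e^{-Z_a}\le2$, we have $|\mu_a|\le\tau$ and $\E e^{|Z_a-\mu_a|}\le e^{2\tau}$. Splitting at $|Z_a-\mu_a|=6\tau$ gives
\begin{align}
v_a=O(\tau^2),\qquad\E|Z_a-\mu_a|^3\le6\tau v_a+O(1/n).
\end{align}
The difference $\zeta=\imath_P(a;Y)-Z_a$ is a nonnegative function of $Y$, and $\E_{PW}[e^\zeta-1]\le1/n$. Hence $\E\zeta\le1/n$ and $\E\zeta^2\le2/n$. With $\bar\mu=n\sum_aP(a)\mu_a$ and $\bar\sigma^2=n\sum_aP(a)v_a$, it follows that
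\begin{align}\label{eq:IV}
\bar\mu+z\bar\sigma=nI(P)+z\sqrt{nV(P)}+O(1).
\end{align}

For a word $x$, let $S_x=\sum_jZ_{x_j}$, with mean $\mu(x)$ and variance $\sigma^2(x)$, and put $f=\mu+z\sigma$. There is a constant $b$ such that
\begin{align}\label{eq:BE}
\PP[S_x\le f(x)-b\tau]\le\epsilon-\delta,\qquad\PP[S_x\le f(x)+b\tau]>\epsilon+2\delta .
\end{align}
If $\sigma(x)/\tau$ exceeds a large constant, this follows from the Berry--Esseen theorem, since its error term and $\delta$ are both $O(\tau/\sigma(x))$. Otherwise it follows from Chebyshev's inequality. Fix an integer $R=O(n\tau)$, $R\ge2$, which exceeds $|\mu|$, $\sigma$ and $2|f|+1$ for all $P$ and $x$.

\emph{Achievability.} Under $P^n$, we have $\Var(\sigma^2(X))=O(\tau^2\bar\sigma^2)$. Thus $\E|\sigma(X)-\bar\sigma|=O(\tau)$ and $\E f\ge\bar\mu+z\bar\sigma-O(\tau)$. By Markov's inequality, $\cF=\{f\ge\E f-1\}$ has probability at least $1/R$.

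Draw $M$ codewords from $P^n(\cdot|\cF)$. Decode to the unique codeword $x$ with $\log\frac{\mathrm dW_x}{\mathrm d\tilde Q^n}>\gamma$, where $\gamma=\E f-1-b\tau$. The output distribution is at most $R\tilde Q^n$. By \eqref{eq:BE}, the expected error probability is therefore at most $\epsilon-\delta+(M-1)Re^{-\gamma}$. Taking $M=\lceil\delta e^\gamma/R\rceil$ and using \eqref{eq:IV} gives the lower bound.

\emph{Converse.} Given an $(M,\epsilon)$ code, let $\cC$ consist of its codewords with conditional error probability at most $\epsilon+\delta$, so that $|\cC|\ge\delta M$. For each admissible $\cD\subseteq\cC$, let $P$ be the empirical distribution of all letters of $\cD$, and denote the corresponding $\tilde Q,\mu,\sigma$ by $\tilde Q_\cD,\mu_\cD,\sigma_\cD$. Then $\bar\mu_\cD$ and $\bar\sigma_\cD$ are the quantities in \eqref{eq:IV}.

Apply Lemma~\ref{lem:count} with $u=\log(\delta^2R^{-7}M)-1$, noting that $\|\tilde Q_\cD^n\|\le e$. By \eqref{eq:BE}, all but a fraction $1/R$ of $\cD$ satisfy $f>u-b\tau$. Therefore
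\begin{align}\label{eq:avg}
\bar\mu_\cD+z\av{\sigma_\cD}_\cD\ge\gamma_0:=u-b\tau-1=\log M-O(\tau).
\end{align}
If $z\ge0$, then $\bar\mu_\cD+z\bar\sigma_\cD\ge\gamma_0$, and \eqref{eq:IV} completes the proof.

If $z<0$, then \eqref{eq:floor} holds with $A=\max\{1,|z|\}$. For admissible $\cD'\subseteq\cD$, the function $\lambda=\log(\mathrm d\tilde Q_{\cD'}/\mathrm d\tilde Q_\cD)$ is at most $6\log R$. Under the single-letter output distribution of $\cD'$, we have $\E e^{-\lambda}\le1+1/n$ and $n\E\lambda=\av{\mu_\cD-\mu_{\cD'}}_{\cD'}$. By \eqref{eq:pointwise},
\[
\av{(\sigma_\cD-\sigma_{\cD'})^2}_{\cD'}\le n\E\lambda^2\le(2+6\log R)(n\E\lambda+1).
\]
Thus \eqref{eq:stab} holds with $L=2+6\log R=O(\tau)$. Either alternative in \eqref{eq:alt}, together with \eqref{eq:avg}, gives $\bar\mu_\cD+z\bar\sigma_\cD\ge\gamma_0-O(\tau)$. Again \eqref{eq:IV} completes the proof.
\end{proof}

\begin{remark}
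Both logarithms in \eqref{eq:normal} are needed. For a binary symmetric channel with positive dispersion, the difference is $\frac12\log n+O(1)$ \cite{PPV10}. For $n=2$, $\epsilon\le\frac12$, and the $k$-ary erasure channel with erasure probability $\epsilon/2$, we have $M^*\ge k^2$, while the supremum is at most $(2-\epsilon)\log k$. For many fixed finite channels, \cite{TT13,AW13,Moulin17} are more precise than \eqref{eq:normal}, since they identify the coefficient of $\log n$. The gain here is uniformity: the remainder is $o(\sqrt n)$ even if the channel varies with $n$ and has $e^{o(\sqrt n)}$ letters.
\end{remark}

\begin{remark}
For a fixed channel satisfying \eqref{eq:radius}, the estimates above with $n=2$ show that $V(P)$ is bounded. Hence \eqref{eq:normal} gives
\begin{align}\label{eq:disp}
\log M^*(n,\epsilon)=nC+\sqrt{nV_\epsilon}\,\Phi^{-1}(\epsilon)+o(\sqrt n).
\end{align}
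Here $V_\epsilon$ is the limit, as $\eta\downarrow0$, of the infimum (for $\epsilon<\frac12$) or the supremum (for $\epsilon\ge\frac12$) of $V(P)$ over $I(P)\ge C-\eta$. Both alphabets may be infinite. The remainder in \eqref{eq:disp} can be as large as $n^{1/3}$ (see \cite{PPV10} and \cite[Appendix~A]{SF26}). Theorem~\ref{thm:normal} shows that, under \eqref{eq:radius}, every such superlogarithmic term is accounted for by the optimization over $P$ in \eqref{eq:normal}.
\end{remark}

\section{Summary}

For memoryless channels without feedback or cost constraints, Shannon's bound with independent inputs is tight up to $\delta$ in the error probability and $\mathrm{poly}(1/\delta)\log\log M$ nats. The order $\log\log M$ is best possible. For stationary channels of finite capacity, this leads to the single-letter bounds \eqref{eq:iid}. If the R\'enyi radius of order $2$ is at most $\log k$, the optimized normal approximation holds with remainder at most $c_\epsilon\log(nk)$. In each case, a reverse inequality that depends logarithmically on $\beta_1$ takes the place of one that depends on $Q_{\min}$.

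The best exponent of $\delta$ in Theorem~\ref{thm:main}, and a counterpart under additive cost constraints, are left open.

\end{document}
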